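# Epistemic Errors of Optimal Multitask Learners: When Can Pooling Be Beaten?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sloman, Caprio and Kaski measure a multitask learner's *epistemic error* by the total variation distance from its predictor to a new task. They call learning *perfect* when the predictor is the barycenter of the task distribution, which is the limit of pooling all source data. The barycenter need not minimize epistemic error, and we ask when source data allow a learner to do better. Suppose there are $k$ outcomes, $m$ source tasks and $n$ observations per task, and put $N=n\min\{n,\log(em)\}$. If the best predictor has expected error $f$, the smallest error a learner can guarantee tends to $1$ when $mn\ll k$, to exactly $2f-f^2$ when $N\ll k\ll mn$, and to $f$ when $k\ll N$. Pooling is therefore minimax optimal throughout the middle regime, although its error can exceed the best by $1/4$. If $n\ll\sqrt k$, no number of tasks ends this regime. We also determine the minimax excess error, up to universal constants, for all $k,m,n$.

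## 1 INTRODUCTION

A learner that trains on several tasks and is deployed on a new one must commit to one predictive distribution. Sloman et al. (2025) score this choice by its total variation (TV) distance to the new task. They decompose the score around the *barycenter*, the average of the tasks, and regard a learner that outputs the barycenter as perfect.

Under cross-entropy loss the barycenter is the best predictor. Under TV it can be far from the best.

*Example.* Hospitals record one of $k$ diagnostic codes, where $4$ divides $k$. Half of the codes are general and half are specialized. Each hospital puts probability $2/k$ on each of $k/4$ randomly chosen general codes, and probability $1/2$ on one randomly chosen specialized code. The barycenter is uniform and has error $3/4-1/k$ at every hospital. The uniform distribution on the general codes has error $1/2$ at every hospital.

Part of the perfect learner's error can thus be removed in principle. We ask: **how much of it can be removed using source data, and which data does that take?**

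Write $N=n\min\{n,\log(em)\}$. As $k,m\to\infty$, our answer is the following.

| Source data | Guaranteed error if the best predictor has error at most $f$ | Minimax excess error |
|---|---|---|
| $mn\ll k$ | $1$ | $1$ |
| $N\ll k\ll mn$ | $2f-f^2$ | $1/4$ |
| $k\ll N$ | $f$ | $0$ |

The middle row is a long plateau on which no learner improves on the guarantee of pooling. With $n=k^{3/4}$, it starts at about $k^{1/4}$ tasks and lasts until $\log m$ is of order $k^{1/4}$. With $n\ll\sqrt k$, it lasts forever.

Our second contribution is non-asymptotic. For all $k,m,n$, the minimax excess error has order
$$\min\Big\{1,\ \frac1{\sqrt m}+\frac{\sqrt k}{n}+\sqrt{\frac{k}{n\log(em)}}\Big\}.$$

**Structure of the paper.** Sections 2 and 3 set up the problem. Section 4 states the two main theorems. Section 5 treats epistemic error margins and distribution shift, and Section 6 discusses limitations. All proofs are in Appendix B.

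**Learning from many small samples** has mostly been studied with the aim of recovering the task distribution itself. For **populations of coins** ($k=2$), Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rate $N^{-1/2}$ over a wide range of $m,n$, which Musco et al. (2024) extended. The quantity $N$ comes from that work. For **mixtures of discrete distributions** spanning $k$ dimensions, the algorithm of Li et al. (2015) reaches accuracy $\varepsilon$ with about $k^{11}/\varepsilon^{10}$ observations per task and $(k/\varepsilon)^{O(k)}$ tasks. These results give neither the cost of finding the best predictor on a large alphabet nor the exact error attainable when it cannot be found. Appendix A discusses other work and the origins of our tools.

## 2 PROBLEM FORMULATION

The sample space is $[k]=\{1,\dots,k\}$, with $k\ge2$. A **task** $Q$ is a distribution on $[k]$. A **task distribution** $\mathcal Q$ is a distribution over tasks, and its **barycenter** is $\overline{\mathcal Q}=\mathbb E_{Q\sim\mathcal Q}[Q]$.

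**Multitask learning.** Source tasks $Q_1,\dots,Q_m$ are drawn independently from $\mathcal Q$, and each supplies $n$ independent observations. A **learner** is any rule, possibly randomized, that maps these $m$ samples to a distribution $\widehat P$ on $[k]$. The target task $Q^t$ is a further independent draw from $\mathcal Q$. We postpone distribution shift to Section 5.

**Definition 1** (Epistemic error; Sloman et al., 2025). The learner's epistemic error is $\mathbf e=\mathrm{d_{TV}}(\widehat P,Q^t)$, where $\mathrm{d_{TV}}(P,Q)=\frac12\|P-Q\|_1$.

Expectations and probabilities involving $\mathbf e$ are over the source data, the learner's randomness and the target task. We also use the *overlap*
$$\mathrm{ov}(P,Q)=\sum_x\min(P_x,Q_x)=1-\mathrm{d_{TV}}(P,Q).$$
Logarithms are natural unless marked otherwise. Note that $1\le N\le mn$.

## 3 EPISTEMIC ERROR FLOOR

**Definition 2** (Floor). The mean error of a predictor $P$ is $\bar{\mathbf e}(P)=\mathbb E_{Q\sim\mathcal Q}\,\mathrm{d_{TV}}(P,Q)$. The floor of $\mathcal Q$ is $\mathcal F=\min_P\bar{\mathbf e}(P)$.

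The floor is the error of an optimal learner that knows $\mathcal Q$. Only the part of the error above the floor can be reduced by source data.

**Definition 3** (Guaranteed error and minimax excess error).
$$\mathcal E_{k,m,n}(f)=\inf_{\text{learners}}\ \sup_{\mathcal Q:\,\mathcal F\le f}\mathbb E[\mathbf e],\qquad \mathcal R_{k,m,n}=\inf_{\text{learners}}\ \sup_{\mathcal Q}\big(\mathbb E[\mathbf e]-\mathcal F\big).$$

**Remark 1.** Lemma 1 of Sloman et al. (2025) asserts that the perfect learner satisfies $\Pr(\mathbf e\ge\alpha)\le\sup_{A\subseteq[k]}\mathrm{Var}(Q(A))/\alpha^2$. This fails in general. For three equally likely point-mass tasks and $\alpha=2/3$, the two sides are $1$ and $1/2$. Their proof applies Chebyshev's inequality to an event that depends on the random task. We use their definitions but do not use this bound.

## 4 GENERAL RESULT

**Outline of results.** Lemma 1 shows that pooling guarantees $2\mathcal F-\mathcal F^2$. Lemma 2 shows that no learner guarantees less while $N\ll k$. Theorem 1 gives the rate at which the excess error vanishes beyond that point. Theorem 2 assembles these into the table of Section 1.

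### 4.1 Pooling

Let $\widehat P_{\rm pool}$ be the empirical distribution of all $mn$ observations.

**Lemma 1** (Pooling is within a fixed curve of the floor). *Given any task distribution $\mathcal Q$,*
$$\bar{\mathbf e}(\overline{\mathcal Q})\le2\mathcal F-\mathcal F^2,\qquad \mathbb E\,\bar{\mathbf e}(\widehat P_{\rm pool})\le2\mathcal F-\mathcal F^2+\frac12\sqrt{\frac{k}{mn}}.$$

For point-mass tasks, the first inequality is the calculation behind the nearest-neighbor bound of Cover and Hart (1967).

### 4.2 Learning From Small Tasks

Pooling discards the information about which observations came from the same task. In the hospital example this is wasteful, since repeated codes within a hospital expose the specialized ones. The next lemma shows that such an example can be disguised.

**Lemma 2** (No learner improves on the curve). *Given $f\in(0,1)$ and $\eta>0$, there is $c=c(f,\eta)>0$ with the following property. If $N\le ck$, then for every learner there are a task distribution and a predictor $P^\circ$ such that*
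$$\mathbb E\big(\mathrm{d_{TV}}(P^\circ,Q^t)-f\big)_+ +\mathbb E\big(2f-f^2-\mathbf e\big)_+\le\eta.$$

**Remark 2.** When $\log(em)>n$, all the task distributions in the proof generate exactly the same law of source data. Hence, if $n^2\le ck$, the conclusion holds even for a learner that is given the exact law of an $n$-sample from a random task. Such a learner knows the barycenter in particular.

### 4.3 Optimal Multitask Learning

**Theorem 1** (Excess error depends on the number of tasks and on $N$). *There are universal constants $c,C>0$ such that, given any $k\ge2$ and $m,n\ge1$,*
$$c\min\Big\{1,\frac1{\sqrt m}+\sqrt{\frac kN}\Big\}\le\mathcal R_{k,m,n}\le C\min\Big\{1,\frac1{\sqrt m}+\sqrt{\frac kN}\Big\}.$$

The learner that attains the upper bound maximizes its average overlap with the $m$ empirical distributions, plus an explicit bias correction.

Learning the best predictor and learning the barycenter call for different data. The barycenter can be estimated within $\varepsilon$ from $O(k/\varepsilon^2)$ tasks with one observation each. For excess error $\varepsilon$, a number $O(1/\varepsilon^2)$ of sufficiently large tasks is enough for every $k$. However, for small $\varepsilon$, each task needs $\Omega(\sqrt k/\varepsilon)$ observations no matter how many tasks there are.

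**Theorem 2** (Guaranteed error has three levels). *Given $f\in[0,1)$ and a sequence of triples $(k,m,n)$ with $k,m\to\infty$,*
$$\big(\mathcal E_{k,m,n}(f),\ \mathcal R_{k,m,n}\big)\longrightarrow\begin{cases}(1,\ 1)&\text{if }mn/k\to0,\\ (2f-f^2,\ \tfrac14)&\text{if }mn/k\to\infty\text{ and }N/k\to0,\\ (f,\ 0)&\text{if }N/k\to\infty.\end{cases}$$

### 4.4 Negative Transfer

Sloman et al. (2025) speak of negative transfer when moving toward the source barycenter increases epistemic error. The hospital example shows that this can happen on every target task, with no distribution shift. By Lemma 1, the barycenter's mean error exceeds that of any other predictor by at most $1/4$. By Theorem 2, every learner pays this amount in the worst case while $N\ll k$.

## 5 SPECIAL CASES

**Epistemic error margins.** Sloman et al. (2025) express guarantees in the form $\Pr(\mathbf e\ge\alpha)\le\delta$. At any fixed accuracy, learning the best such guarantee has the same threshold $N\asymp k$.

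**Theorem 3** (Learning the best epistemic error bound). *Given $\alpha,\eta\in(0,1)$, there are $C=C(\eta)$ and $c=c(\alpha,\eta)>0$ such that the following hold.*

1. *If $N\ge Ck$ and $m\ge C$, some learner satisfies, for every $\mathcal Q$,*
$$\Pr(\mathbf e\ge\alpha+\eta)\le\inf_P\Pr\big(\mathrm{d_{TV}}(P,Q^t)>\alpha\big)+\eta.$$
2. *If $N\le ck$, then for every learner there are $\mathcal Q$ and $P^\circ$ with*
$$\Pr\big(\mathrm{d_{TV}}(P^\circ,Q^t)>\alpha+\eta\big)\le\eta,\qquad\Pr(\mathbf e\ge2\alpha-\alpha^2-\eta)\ge1-\eta.$$

**Distribution shift.** Now draw source tasks from $\mathcal Q^S$ and the target from $\mathcal Q^T$, whose floor is $\mathcal F^T$. The decomposition of Sloman et al. (2025) has a shift term $\mathcal D=\mathrm{d_{TV}}(\overline{\mathcal Q^S},\overline{\mathcal Q^T})$. It also has approximation and convergence terms $\mathcal B,\mathcal C$, which satisfy $\mathrm{d_{TV}}(\widehat P,\overline{\mathcal Q^S})\le\mathcal B+\mathcal C$. Let $\mathcal W$ be the infimum of $\mathbb E\,\mathrm{d_{TV}}(Q^s,Q^t)$ over couplings of $\mathcal Q^S$ and $\mathcal Q^T$.

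**Corollary 1** (Equal barycenters transfer only the plateau).

1. *Every predictor $\widehat P$ has mean target error at most $2\mathcal F^T-(\mathcal F^T)^2+\mathcal B+\mathcal C+\mathcal D$.*
2. *Given $f\in(0,1)$ and $\eta>0$, there are $k$ and $\mathcal Q^S$ such that every learner, even one that knows $\mathcal Q^S$, has $\mathbb E[\mathbf e]\ge2f-f^2-\eta$ for some $\mathcal Q^T$ with $\mathcal D=0$ and $\mathcal F^T\le f+\eta$.*
3. *The learner of Theorem 1 has $\mathbb E[\mathbf e]\le\mathcal F^T+2\mathcal W+C\big(m^{-1/2}+\sqrt{k/N}\big)$.*

## 6 DISCUSSION

The perfect learner's mean error consists of the floor and a reducible part of size at most $1/4$. In the worst case, the reducible part yields to source data only once $n\min\{n,\log(em)\}$ reaches the order of $k$.

**Limitations.** Our results concern unrestricted task distributions on a finite sample space, with equal sample sizes and no target data. Structured task families may be much easier. When $N/k$ tends to a positive constant, Theorem 1 gives the order of the excess error but not its exact value.

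# Appendix

Appendix A gives further context. Appendix B proves the upper bounds (B.1 and B.2), constructs the hard task distributions (B.3), proves the lower bounds (B.4 and B.5), and derives the remaining statements (B.6 and B.7).

## A ADDITIONAL RELATED WORKS

**Learning from heterogeneous batches** recovers a central distribution when most tasks are near it (Qiao and Valiant, 2018) or differ from it in few coordinates (Huang et al., 2022). We assume no such center, and we compete with the best predictor with leading constant one.

**Limits of multitask learning** were proved by Hanneke and Kpotufe (2020) and Hanneke and Xu (2026) for adaptation to the unknown relevance of sources in classification. **Agnostic density estimation** has an optimal approximation factor of two (Bousquet et al., 2019). That result concerns one task and a finite comparison class.

**Tools.** Polynomial approximation paired with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Jiao et al. (2018) applied it to the $L_1$ distance. Our Hilbert space embedding is that of the histogram intersection kernel (Barla et al., 2003). Lemma 3 is a second-moment counterpart, without a prefactor growing in $n$, of Lemma 4.4 of Vinayak et al. (2019). The nodes in Lemma 5 are adapted from Špalek (2008).

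## B PROOFS

Let $\phi(P)$ be the indicator of $\{(x,t):0<t\le P_x\}$, viewed in $L^2([k]\times(0,1])$ with counting measure times Lebesgue measure. Then
$$\|\phi(P)\|=1,\qquad\langle\phi(P),\phi(Q)\rangle=\mathrm{ov}(P,Q).$$

### B.1 Pooling

*Proof of Lemma 1.* Put $g=\mathbb E\,\phi(Q)$. By Cauchy–Schwarz, $1-\mathcal F=\max_P\langle\phi(P),g\rangle\le\|g\|$. For $Q'\sim\mathcal Q$, it follows that
$$\mathbb E\,\bar{\mathbf e}(Q')=1-\|g\|^2\le2\mathcal F-\mathcal F^2.$$
Since $\bar{\mathbf e}$ is convex, the same bound holds for $\bar{\mathbf e}(\overline{\mathcal Q})$ and for $\mathbb E\,\bar{\mathbf e}(\widetilde Q)$, where $\widetilde Q=\frac1m\sum_iQ_i$.

Given the source tasks, coordinate $x$ of $\widehat P_{\rm pool}$ has mean $\widetilde Q_x$ and variance at most $\widetilde Q_x/(mn)$. Hence $\mathbb E\,\mathrm{d_{TV}}(\widehat P_{\rm pool},\widetilde Q)\le\frac12\sqrt{k/(mn)}$. The triangle inequality finishes the proof. ∎

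### B.2 The Upper Bound in Theorem 1

Let $\chi_j(q)=T_j(1-2q)$, where $T_j$ is the Chebyshev polynomial. Thus $\chi_j(q)=\cos j\vartheta$ when $q=\sin^2(\vartheta/2)$. For $j\le n$, let $U_j(Y)$ be the unique unbiased estimator of $\chi_j(q)$ from $Y\sim\mathrm{Bin}(n,q)$. It is obtained by replacing each power $q^r$ with $\binom Yr/\binom nr$. Put $R_j(Y)=U_j(Y)-\chi_j(Y/n)$.

**Lemma 3.** *Given $1\le j\le n$ and $q\in[0,1]$,*
$$\mathbb E\,R_j(Y)^2\le64\,(j^2/n)^2e^{8j^2/n}.$$

*Proof.* By continuity, assume $0<q<1$.

*Case $j^2\le n/4$.* The Bernstein operator $\mathsf Bw(q)=\mathbb E\,w(Y/n)$ preserves polynomials of degree at most $j$. Let $w$ be such a polynomial, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. We have
$$\frac{d^2}{d\vartheta^2}w(\sin^2(\vartheta/2))=q(1-q)w''(q)+(\tfrac12-q)w'(q).$$
Bernstein's inequality bounds the left side by $j^2\|w\|_\infty$ in absolute value, and Markov's polynomial inequality gives $\|w'\|_\infty\le2j^2\|w\|_\infty$. So $q(1-q)|w''(q)|\le2j^2\|w\|_\infty$.

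For $v$ strictly between $y\in[0,1]$ and $q$, we have $\frac{|y-v|}{v(1-v)}\le\frac{|y-q|}{q(1-q)}$. Taylor's formula with integral remainder therefore gives
$$|w(y)-w(q)-w'(q)(y-q)|\le2j^2\|w\|_\infty\frac{(y-q)^2}{q(1-q)}.$$
Taking $y=Y/n$ and averaging shows that $\|\mathsf B-I\|\le2j^2/n\le\frac12$ on this space. The Neumann series gives $\|\mathsf B^{-1}\chi_j-\chi_j\|_\infty\le4j^2/n$. Since $U_j(Y)=(\mathsf B^{-1}\chi_j)(Y/n)$, we obtain $|R_j|\le4j^2/n$.

*Case $j^2>n/4$.* Write $s^2=q(1-q)$ and $\chi_j(q+z)=\sum_r\gamma_rz^r$. Represent $Y$ as a sum of Bernoulli variables $Y_i$, and expand the symmetric function $U_j$ as $\sum_rc_r\sum_{|I|=r}\prod_{i\in I}(Y_i-q)$. Unbiasedness at $q+z$ forces $c_r\binom nr=\gamma_r$. By orthogonality,
$$\mathbb E\,U_j^2=\sum_{r=0}^j\binom nr^{-1}\gamma_r^2s^{2r}.$$

On the filled ellipse with foci $\pm1$ and semi-minor axis $b$, we have $|T_j|\le(b+\sqrt{1+b^2})^j\le e^{jb}$. This ellipse contains the disc with center $\xi=1-2q$ and radius $b\sqrt{1-\xi^2}=2bs$. Indeed, their support functions satisfy $\xi\cos\theta+b\sqrt{1-\xi^2}\le\sqrt{\cos^2\theta+b^2}$.

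Thus $|\chi_j(q+z)|\le e^{jb}$ for $|z|\le bs$. Cauchy's estimate with $b=r/j$ gives $|\gamma_r|s^r\le(ej/r)^r$ for $r\ge1$. Using $\binom nr\ge(n/r)^r$,
$$\mathbb E\,U_j^2\le1+\sum_{r\ge1}\Big(\frac{e^2j^2}{nr}\Big)^r\le e^{8j^2/n}.$$
So $\mathbb E\,R_j^2\le4e^{8j^2/n}$, which suffices because $j^2/n>1/4$. ∎

**Lemma 4.** *Given an integer $1\le D\le n$, there are a continuous map $\Phi$ from predictors to a Hilbert space and a statistic $Z$ of an $n$-sample from $Q$, with values in that space, such that for all $P,Q$,*
$$\|\Phi(P)\|^2\le5,\qquad\mathbb E\big[\|Z\|^2\mid Q\big]\le1+\frac{64k}{D^2}e^{9D^2/n},$$
$$\big|\langle\Phi(P),\mathbb E[Z\mid Q]\rangle-\mathrm{ov}(P,Q)\big|\le\frac{4\sqrt k}{D}.$$

*Proof.* Expand $\min(p,q)=\sum_{j\ge0}a_j(p)\chi_j(q)$ as a cosine series in $\vartheta\in[0,\pi]$. The $\vartheta$-derivative of $\min(p,q)$ is $\sqrt{q(1-q)}$ for $q<p$ and $0$ for $q>p$. It is unimodal, vanishes at the endpoints and is at most $\sqrt p$, so its total variation is at most $2\sqrt p$. Two integrations by parts give $|a_j(p)|\le2\sqrt p/j^2$ for $j\ge1$. The tail $r_p=\sum_{j>D}a_j(p)\chi_j$ therefore satisfies $\|r_p\|_\infty\le2\sqrt p/D$.

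Let $Y_x$ be the count of outcome $x$, and let $\widehat Q_x=Y_x/n$. With $x\in[k]$ and $1\le j\le D$, define
$$\Phi(P)=\Big(\phi(P),\ \big(j^2a_j(P_x)/\sqrt D\big)_{x,j}\Big),\qquad Z=\Big(\phi(\widehat Q),\ \big(\sqrt D\,R_j(Y_x)/j^2\big)_{x,j}\Big).$$
Then $\|\Phi(P)\|^2\le1+4\sum_xP_x=5$. Lemma 3 gives
$$\mathbb E[\|Z\|^2\mid Q]\le1+64(k/D^2)(D^2/n)^2e^{8D^2/n},$$
and $t^2\le e^t$ for $t\ge0$ yields the second claim.

Finally, unbiasedness of $U_j$ gives
$$\langle\Phi(P),\mathbb E[Z\mid Q]\rangle-\mathrm{ov}(P,Q)=\sum_x\Big(\mathbb E[r_{P_x}(\widehat Q_x)\mid Q]-r_{P_x}(Q_x)\Big).$$
The absolute value of this sum is at most $4\sum_x\sqrt{P_x}/D\le4\sqrt k/D$. ∎

*Proof of the upper bound in Theorem 1.* The excess error is always at most $1$, so we may assume $N\ge9$. Take $D=\lfloor\sqrt N/3\rfloor$. Then $\sqrt N/6\le D\le n$ and $e^{9D^2/n}\le em$.

Let $\bar Z$ be the average of $Z$ over the $m$ source tasks, and let $\widehat P$ maximize $\langle\Phi(P),\bar Z\rangle$. Its expected excess error is at most
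$$2\,\mathbb E\sup_P\big|\langle\Phi(P),\bar Z\rangle-(1-\bar{\mathbf e}(P))\big|\le\frac{8\sqrt k}D+2\sqrt{\frac{5\,\mathbb E\|Z\|^2}{m}}.$$
Since $\mathbb E\|Z\|^2/m\le1/m+64ek/D^2$, this is $O(m^{-1/2}+\sqrt{k/N})$. ∎

### B.3 Task Distributions That Source Data Cannot Separate

For $A\ge3$ and an integer $L\ge1$, an **$(A,L)$-pair** consists of two finitely supported laws on $[-AL,AL]$ whose moments agree up to order $2L$, and each of which satisfies
$$\mathbb E\big[u^4e^{u^2/(AL)}\big]\le A.$$
This property survives increasing $A$. It also survives mixing both laws with $\delta_0$, or both with $\delta_1$, in the same proportion.

**Lemma 5.** *Given $\varepsilon\in(0,1)$, there is $A=A(\varepsilon)$ such that for every $L$ there is an $(A,L)$-pair of symmetric laws $\lambda_0,\lambda_1$ with*
$$\lambda_0(\{0\})\ge1-\varepsilon,\qquad\lambda_1(\{\pm1\})\ge1-\varepsilon,\qquad\Big|\int u^2\,d\lambda_b-1\Big|\le\varepsilon\quad(b=0,1).$$

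*Proof.* We construct the laws of $y=u^2$. Let $K=2/\varepsilon$ and $M\ge6K$, and put
$$\Pi(y)=\Big(1-\frac y{2M}\Big)\prod_{i=1}^L\Big(1-\frac y{Mi^2}\Big),\qquad\omega(y)=y(y-1)(y-K)\Pi(y).$$
Let $\Delta$ be the signed measure with mass $-(K-1)/\omega'(y)$ at each of the $L+4$ simple roots of $\omega$. It is a multiple of a divided difference, so it annihilates all polynomials of degree at most $L+2$.

At the three small roots,
$$\Delta(\{0\})=-\Big(1-\frac1K\Big),\qquad\Delta(\{1\})=\frac1{\Pi(1)},\qquad\Delta(\{K\})=-\frac1{K\,\Pi(K)}.$$
On $[0,K]$ we have $1-3K/M\le\Pi\le1$.

At the remaining roots, $y(y-1)(y-K)\ge y^3/4$. Moreover,
$$|\Pi'(Mi^2)|=\frac{|1-i^2/2|}{Mi^2}\cdot\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac{(1+i/L)^i}{8M}\ge\frac{e^{i^2/(2L)}}{8M},$$
and $|\Pi'(2M)|\ge\frac1{4M}\prod_{i\ge3}(1-4/i^2)=\frac1{24M}$. Hence
$$|\Delta(\{Mi^2\})|\le\frac{32K}{M^2i^6}e^{-i^2/(2L)},\qquad|\Delta(\{2M\})|\le\frac{12K}{M^2}.$$
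On these roots, $|\Delta|$ has mass $O(K/M^2)$ and first moment $O(K/M)$, and the integral of $y^2e^{y/(2ML)}$ is $O(K)$. The implied constants are absolute.

The positive and negative parts of $\Delta$ have equal mass. Normalize them to probability laws $\mu_1$ and $\mu_0$, respectively. Their moments agree up to order $L$. As $M\to\infty$, uniformly in $L$, the normalizing mass tends to $1$ and
$$\mu_1(\{1\})\to1,\qquad\int y\,d\mu_1\to1,\qquad\mu_0(\{0\})\to1-\varepsilon/2.$$
Fix $M=M(\varepsilon)$ large enough. Let $\lambda_b$ be the law of $\pm\sqrt y$, with $y\sim\mu_b$ and an independent fair sign. All claims hold for a sufficiently large $A\ge2M$ depending only on $\varepsilon$. ∎

We next turn a pair into task distributions. Let $d=\lfloor k/2\rfloor$, and label $2d$ of the outcomes as $(x,\pm)$ with $x\in[d]$. Any remaining outcome gets probability zero. For $h>0$ and $u\in\mathbb R^d$, define the task
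$$Q^u(x,\pm)=\frac{(1\pm hu_x)^2}{2d\,S(u)},\qquad S(u)=1+\frac{h^2}{d}\sum_xu_x^2.$$
Given laws $\nu_0,\nu_1$ and $\sigma\in\{0,1\}^d$, write $\nu^\sigma=\bigotimes_x\nu_{\sigma_x}$.

**Lemma 6.** *Given $\varepsilon\in(0,1)$ and $A\ge3$, there are $c_0=c_0(\varepsilon,A)>0$ and integers $L=L(\varepsilon,m,n)$ with the following property. Suppose that $0<h\le A$, that $h^2N\le c_0d$, and that $(\nu_0,\nu_1)$ is an $(A,L)$-pair. Then there are probability laws $\Lambda_\sigma=\rho_\sigma\nu^\sigma$ such that:*

1. *$\int(\rho_\sigma-1)^2d\nu^\sigma\le\varepsilon^2$.*
2. *Let $\mathsf M_\sigma$ be the law of all source data when tasks are $Q^u$ with $u\sim\Lambda_\sigma$. Then $\mathrm{d_{TV}}(\mathsf M_\sigma,\mathsf M_{\sigma'})\le\varepsilon$ whenever $\sigma,\sigma'$ differ in one coordinate.*

*Proof. Case $\log(em)>n$.* Here $N=n^2$. Take $L=n$ and $\rho_\sigma=S^n/\mathbb E S^n$, with expectations under $\nu^\sigma$. This weight cancels the denominator of $Q^u$. The probability that one task produces the sample $((x_i,s_i))_{i\le n}$ is therefore
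$$\frac{\mathbb E\prod_{i\le n}(1+s_ihu_{x_i})^2}{(2d)^n\,\mathbb E S^n}.$$
Both integrands are polynomials of degree at most $2n$. By independence and moment matching, $\mathsf M_\sigma$ does not depend on $\sigma$.

For part 1, put $t=2nh^2/(d\,\mathbb ES)$. Since $\mathbb ES\ge1$, we have $t\le2c_0/n\le1/(AL)$ for small $c_0$. Thus
$$\mathbb Ee^{tu_x^2}\le1+t\,\mathbb Eu_x^2+\tfrac12t^2\,\mathbb E[u_x^4e^{tu_x^2}]\le\exp\big(t\,\mathbb Eu_x^2+At^2/2\big).$$
Using Jensen's inequality, $z\le e^{z-1}$ and independence,
$$\mathbb E\rho_\sigma^2\le\mathbb E\Big(\frac S{\mathbb ES}\Big)^{2n}\le\prod_x\mathbb Ee^{t(u_x^2-\mathbb Eu_x^2)}\le e^{Adt^2/2}\le e^{2c_0A^3}.$$
The last step uses $dt^2\le4n^2h^4/d\le4c_0A^2$. For small $c_0$, the bound is at most $1+\varepsilon^2$.

*Case $\log(em)\le n$.* Here $N=n\log(em)$ and $m\le e^n$. Take $\rho_\sigma=1$ and $L=\lceil\log_2(3m/\varepsilon)\rceil$. Choose $\kappa=\kappa(\varepsilon)$ so that $L\le\kappa\log(em)$ and $2^ne^{-\kappa n/2}\le\varepsilon e^{-n}/3$ for all $m,n\ge1$.

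Consider an auxiliary experiment that reports, for each task $Q^u$, the counts of a sample of size $\mathrm{Poisson}(\kappa nS(u))$. Since $S\ge1$, this size is below $n$ with probability at most $2^ne^{-\kappa n/2}\le\varepsilon/(3m)$. Ordering each sample at random and keeping its first $n$ entries thus simulates $\mathsf M_\sigma$ within TV distance $\varepsilon/3$, by a rule that does not depend on $\sigma$.

Given $u$, the auxiliary counts are independent Poisson variables with means $\tau(1\pm hu_x)^2$, where $\tau=\kappa n/(2d)$. Hence the pairs of counts are independent across $x$, and changing $\sigma_x$ changes the law of only one pair.

Let $T$ be a function of that pair with $|T|\le1$. Its conditional mean given $u_x=z$ extends to the entire function
$$G(z)=\sum_{b_+,b_-\ge0}T(b_+,b_-)\prod_\pm\frac{e^{-\zeta_\pm^2}\zeta_\pm^{2b_\pm}}{b_\pm!},\qquad\zeta_\pm=\sqrt\tau\,(1\pm hz).$$
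It satisfies
$$|G(z)|\le\prod_\pm e^{|\zeta_\pm|^2-\mathrm{Re}\,\zeta_\pm^2}=e^{4\tau h^2(\mathrm{Im}\,z)^2}.$$
On $|z|=2AL$, this is at most $\exp(8\kappa^2A^2c_0L)\le2^L$ for small $c_0$. By Cauchy's estimate, $G$ differs from its Taylor polynomial of degree $2L$ by at most $2^L\sum_{r>2L}2^{-r}=2^{-L}$ on $[-AL,AL]$.

Moment matching now gives $|\int G\,d(\nu_0-\nu_1)|\le2^{1-L}$. So the two laws of the pair are within TV distance $2^{-L}\le\varepsilon/(3m)$. Summing over the $m$ tasks and adding the two simulation errors proves part 2. ∎

### B.4 The Plateau

*Proof of Lemma 2.* Put $a=1-f$, so that $2f-f^2=1-a^2$. In this proof, constants in $O(\cdot)$ depend only on $a$.

Fix a small $\varepsilon$ and set $h=1/\varepsilon$. Take $A\ge h$ from Lemma 5, take $L$ from Lemma 6, and let
$$\nu_b=(1-a)\delta_0+a\lambda_b.$$
If $c$ is small enough, then $1\le N\le ck$ implies both $h^2N\le c_0d$ and $d\ge A/\varepsilon^2$. Thus Lemma 6 applies.

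*Step 1: simplify the tasks.* We have $Q^u=W/\|W\|_1$, where
$$W(x,\pm)=\frac{(u_x\pm\varepsilon)^2}{2ad},\qquad\|W\|_1=\frac1a\Big(\varepsilon^2+\frac1d\sum_xu_x^2\Big).$$
Put $V(x,\pm)=u_x^2/(2ad)$. Under $\nu^\sigma$, the average $\frac1d\sum_xu_x^2$ has mean within $a\varepsilon$ of $a$, and variance at most $A/d\le\varepsilon^2$. Therefore
$$\mathbb E\|Q^u-V\|_1\le\mathbb E\big|\|W\|_1-1\big|+\frac1{ad}\sum_x\mathbb E\big(2\varepsilon|u_x|+\varepsilon^2\big)=O(\varepsilon).$$

*Step 2: compute the overlap of a fixed predictor.* Define
$$g_x(P)=\sum_\pm\min\Big\{P(x,\pm),\frac1{2ad}\Big\}.$$
Then $0\le g_x\le1/(ad)$ and $\sum_xg_x\le1$. Let $\xi_x=\sigma_x\mathbf 1\{|u_x|=1\}$.

If $u_x=0$ or $\xi_x=1$, pair $x$ contributes exactly $\xi_xg_x(P)$ to $\sum\min(P,V)$. The remaining event has probability at most $\varepsilon$, and on it the pair contributes at most its $P$-mass. These exceptional contributions have total expectation at most $\varepsilon$.

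The $\xi_x$ are independent and $|\mathbb E\xi_x-a\sigma_x|\le\varepsilon$. Also $\mathrm{Var}(\sum_x\xi_xg_x)\le\sum_xg_x^2\le1/(ad)$. Together with Step 1, this gives, uniformly in $P$ and $\sigma$,
$$\mathbb E\Big|\mathrm{ov}(P,Q^u)-a\sum_x\sigma_xg_x(P)\Big|=O(\varepsilon).\tag{1}$$
The integrand is at most $1$. By Lemma 6(1), equation (1) also holds with $u\sim\Lambda_\sigma$.

*Step 3: exhibit a good predictor.* Draw the $\sigma_x$ independently from $\mathrm{Bernoulli}(a)$. Let $P^\circ$ be uniform on the pairs with $\sigma_x=1$, and arbitrary if there are none. Then
$$\sum_x\sigma_xg_x(P^\circ)=\min\Big\{1,\frac{\sum_x\sigma_x}{ad}\Big\},$$
whose mean is at least $1-(ad)^{-1/2}$. By (1), $\mathbb E(a-\mathrm{ov}(P^\circ,Q^t))_+=O(\varepsilon)$.

*Step 4: bound every learner.* Write $\hat g_x=g_x(\widehat P)$ and $H=\sum_x(\sigma_x-a)\hat g_x$. For $x\ne y$, condition on all coordinates of $\sigma$ except $\sigma_x$. The conditional mean of $(\sigma_x-a)\hat g_x\hat g_y$ is $a(1-a)$ times the difference of the means of $\hat g_x\hat g_y$ under two neighboring data laws. By Lemma 6(2), its absolute value is at most $\varepsilon/(ad)^2$.

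Since $|\sigma_y-a|\le1$, the off-diagonal terms of $\mathbb EH^2$ sum to at most $\varepsilon/a^2$. The diagonal terms sum to at most $1/(a^2d)$. Hence $\mathbb E|H|=O(\sqrt\varepsilon)$.

We have $\sum_x\sigma_x\hat g_x\le a+|H|$. Given $\sigma$, the target is independent of $\widehat P$, so (1) yields $\mathbb E(\mathrm{ov}(\widehat P,Q^t)-a^2)_+=O(\sqrt\varepsilon)$.

Steps 3 and 4 bound the sum in Lemma 2 by $O(\sqrt\varepsilon)$ on average over $\sigma$. Choose $\varepsilon$ to make this at most $\eta$, and choose a $\sigma$ whose value is at most the average. ∎

### B.5 The Lower Bound in Theorem 1

*Proof.* We prove each term separately. Their maximum is at least half their sum.

*The term $m^{-1/2}$.* Let $\gamma=1/(8\sqrt m)$. Let tasks be $\delta_1$ with probability $\frac12\pm\gamma$ and $\delta_2$ otherwise. A predictor $P$ has excess error at least $2\gamma(1-P_1)$ under the plus sign and at least $2\gamma P_1$ under the minus sign.

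The two laws of the source data have Kullback–Leibler divergence at most $32m\gamma^2=\frac12$. By Pinsker's inequality, their TV distance is at most $\frac12$. The excess error averaged over the two signs is therefore at least $\gamma/2$.

*The term $\min\{1,\sqrt{k/N}\}$.* Use Lemmas 5 and 6 with $\varepsilon=1/10$ and
$$\nu_b=\tfrac13\delta_1+\tfrac23\lambda_b,\qquad h=\min\Big\{\frac1{400\sqrt A},\sqrt{\frac{c_0d}N}\Big\}.$$
Then $\nu_b(\{b\})\ge0.6$ for $b=0,1$.

For $v\in\mathbb R^d$, define the vector $P^v(x,\pm)=(1\pm2hv_x)/(2d)$. It is a distribution when $v\in\{0,1\}^d$. Both $Q^u$ and $P^u$ are at $\ell_1$ distance $S-1$ from $SQ^u$, so $\frac12\|Q^u-P^u\|_1\le S-1$. By Cauchy–Schwarz and Lemma 6(1), $\mathbb E_{\Lambda_\sigma}(S-1)\le2\sqrt A\,h^2$.

Fix a predictor $P$ and put
$$\Gamma(u)=\tfrac12\|P-P^u\|_1-\tfrac12\|P^\sigma-P^u\|_1.$$
Under $\nu^\sigma$, each entry of $P^u$ equals the corresponding entry of $P^\sigma$ with probability at least $0.6$. In that event the entry contributes half its value of $|P-P^\sigma|$ to $\Gamma$. Otherwise it contributes at least the negative of this amount. Hence $\mathbb E_{\nu^\sigma}\Gamma\ge0.2\,\mathrm{d_{TV}}(P,P^\sigma)$.

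Since $|\Gamma|\le\mathrm{d_{TV}}(P,P^\sigma)$, Lemma 6(1) gives $\mathbb E_{\Lambda_\sigma}\Gamma\ge0.1\,\mathrm{d_{TV}}(P,P^\sigma)$. Consequently,
$$\bar{\mathbf e}(P)-\mathcal F\ge\bar{\mathbf e}(P)-\bar{\mathbf e}(P^\sigma)\ge0.1\,\mathrm{d_{TV}}(P,P^\sigma)-4\sqrt A\,h^2.\tag{2}$$

We finish with Assouad's argument. Flipping $\sigma_x$ changes $P^\sigma(x,+)$ by $h/d$ and changes the data law by at most $0.1$ in TV. For uniform $\sigma$, every learner thus has $\mathbb E|\widehat P(x,+)-P^\sigma(x,+)|\ge0.45h/d$. Summing over $x$ gives $\mathbb E\,\mathrm{d_{TV}}(\widehat P,P^\sigma)\ge h/5$.

By (2), $\mathcal R_{k,m,n}\ge h/50-4\sqrt Ah^2\ge h/100$. Here $A$ and $c_0$ are universal and $d\ge k/3$, which proves the claim. ∎

### B.6 The Three Levels

*Proof of Theorem 2.* Suppose $mn/k\to0$. Choose a uniformly random set $I\subseteq[k]$ of size $s=\lceil\sqrt{kmn}\rceil$, and let every task be uniform on this same set. Then $\mathcal F=0$. Observed outcomes contribute at most $mn/s$ to the overlap. Given the data, each unobserved outcome lies in $I$ with probability at most $s/k$. Every learner therefore has expected overlap at most $mn/s+s/k\to0$, and both quantities tend to $1$.

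Suppose $mn/k\to\infty$ and $N/k\to0$. Lemma 1 gives both upper bounds, since $2f-f^2$ is increasing on $[0,1]$ and $f-f^2\le\frac14$. For $f>0$, apply Lemma 2 at any $f'\in(0,f)$ with $\eta\le f-f'$. It gives $\mathcal F\le f$ and $\mathbb E[\mathbf e]\ge2f'-f'^2-\eta$. Letting $f'\uparrow f$ proves the lower bound on $\mathcal E_{k,m,n}(f)$, which is trivial for $f=0$. Lemma 2 at $\frac12$ gives $\mathcal R_{k,m,n}\ge\frac14-\eta$ eventually, for every $\eta>0$.

Suppose $N/k\to\infty$. Theorem 1 gives $\mathcal R_{k,m,n}\to0$, and hence $\limsup\mathcal E_{k,m,n}(f)\le f$. For large $k$, there is a distribution on point-mass tasks whose largest weight is $1-f$. Its floor is $f$, which gives the matching lower bound. ∎

### B.7 Special Cases

*Proof of Theorem 3.* Part 2 follows from Lemma 2, with parameters $\alpha$ and $\eta^2$, and Markov's inequality.

For part 1, let $\psi(z)$ be $1$ for $z\le1-\alpha-\eta$, be $0$ for $z\ge1-\alpha$, and be linear in between. Then
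$$\mathbf 1\{\mathrm{d_{TV}}(P,Q)\ge\alpha+\eta\}\le\psi(\mathrm{ov}(P,Q))\le\mathbf 1\{\mathrm{d_{TV}}(P,Q)>\alpha\}.$$
It suffices to estimate $\mathbb E\,\psi(\mathrm{ov}(P,Q))$ with expected uniform error at most $\eta/2$ over $P$, and to minimize the estimate.

Choose a Bernstein polynomial $p$ within $\eta/8$ of $\psi$ on $[-1,2]$. Its degree $J$ and its coefficients can be bounded in terms of $\eta$ alone. Split each task's sample into $J$ blocks of size $n'=\lfloor n/J\rfloor$, and set $D=\lceil32\sqrt k/\eta^2\rceil$. The condition $N\ge Ck$ gives $n\ge\sqrt{Ck}$ and $k/n\le\log(em)/C$. So, for large $C$,
$$D\le n',\qquad9JD^2/n'\le\tfrac12\log(em).$$

Apply Lemma 4 to each block, obtaining $Z^{(1)},\dots,Z^{(J)}$, which are independent given $Q$. The quantity $z(P,Q)=\langle\Phi(P),\mathbb E[Z^{(1)}\mid Q]\rangle$ is within $\eta^2/8$ of the overlap. Thus $|p(z)-\psi(\mathrm{ov})|\le\eta/4$.

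For $1\le r\le J$, put $Z_r=Z^{(1)}\otimes\dots\otimes Z^{(r)}$. Then
$$\mathbb E\,z(P,Q)^r=\langle\Phi(P)^{\otimes r},\mathbb EZ_r\rangle,\qquad\mathbb E\|Z_r\|^2\le65^J\sqrt{em}.$$
Averaging $Z_r$ over the source tasks estimates this moment with expected uniform error at most $325^{J/2}(e/m)^{1/4}$. For $m\ge C$, the resulting estimate of $\mathbb E\,p(z(P,Q))$ has expected uniform error at most $\eta/4$, as required. ∎

*Proof of Corollary 1.* Part 1 follows from Lemma 1 applied to $\mathcal Q^T$, because $\mathrm{d_{TV}}(\widehat P,\overline{\mathcal Q^T})\le\mathcal B+\mathcal C+\mathcal D$.

For part 2, let $k$ be large and even, and let $\mathcal Q^S$ be concentrated on the uniform task. The learner's output then has a fixed law. Regard it as a learner that ignores its data, and apply Lemma 2 with $n=1$ and $m=2$. The resulting task distribution $\mathcal Q^T$ comes from the first case of Lemma 6. Its barycenter is therefore proportional to $\mathbb E_{\nu^\sigma}(1\pm hu_x)^2$. This is constant in $(x,\pm)$, because the laws $\nu_b$ in B.4 are symmetric with equal second moments. Hence $\mathcal D=0$, and Lemma 2 gives the two inequalities.

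For part 3, the source and target mean errors of any predictor differ by at most $\mathcal W$. The two floors then differ by at most $\mathcal W$ as well, and Theorem 1 applies. ∎
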